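\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\pos}[1]{\left[#1\right]_+}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Short Proof of the Joint Privacy--Distortion Theorem for
Support-Constrained Local Randomizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse randomized response releases either a private integer or a uniformly
chosen neighbor within a fixed radius. Zamani, Sadeghi, and Skoglund found its
least-distorting calibration under range-restricted approximate local
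differential privacy. Their proof computes the privacy defect in three regimes,
maximizes it over input separations, and minimizes the result over the
reporting probabilities. We replace these steps by one identity: one minus the
defect is a tail sum of a nonnegative sequence that does not depend on the
separation. Privacy becomes a pair of linear inequalities, and the full theorem
is read off from them. We also show that the search over radii left in the
theorem has a unique solution, given by one formula for all privacy parameters.
For completeness, we give short proofs of the accompanying estimation theorems.
\end{abstract}

\section{Introduction}

A local randomizer hides a user's value before anyone collects it. When the
value is a count or a rating, a report is useful only if it lies near the
truth, so it is natural to confine reports to a window around the input.
Windows centered at different inputs do not coincide, and some reports
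therefore exclude some inputs. Approximate local differential privacy (LDP)
allows this to a limited extent. The designer must then choose the width of the
window and the probability of answering truthfully.

Zamani, Sadeghi, and Skoglund \cite{zss} solve this design problem for sparse
randomized response on the integers. Their main design theorem
\cite[Theorem~1]{zss} determines which radii can meet a privacy target, gives
the optimal probabilities at each such radius, and shows that a best radius
exists. This paper gives a simpler, self-contained proof of that theorem, with
the same hypotheses and conclusions.

\subsection{Positioning and Novelty}

The proof in \cite{zss} splits the privacy defect into support leakage and
overlap excess, and then has three stages. The first computes the defect of a
pair of inputs in three regimes of their separation. The second maximizes over
separations, again in three regimes, with a further split on the sign of the
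overlap term in order to compare different regimes. The third minimizes a
piecewise linear function of the off-truth probability in each regime and
inverts its decreasing branch.

We count the probability mass that respects the likelihood-ratio bound,
rather than the mass that violates it. Each output in the overlap of two
windows contributes an amount that does not depend on how far apart the inputs
are. Moving the inputs apart only deletes terms from the sum. One formula thus
replaces the first stage, and the second stage is not needed. At the largest
separation the sum is the smaller of two affine functions of the off-truth
probability, so the third stage reduces to checking that an interval is
nonempty.

\subsection{Related Work and Connections to Earlier Proofs}

Randomized response is due to Warner \cite{warner}; see \cite{dworkroth} for
differential privacy and its local model. A continuous relative of the noise
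studied here, uniform with an atom at the origin, arises as an optimal
mechanism for $(0,\delta)$-privacy in \cite{geng}. Writing one minus the
hockey-stick divergence as a sum of minima is standard
\cite[Section~VII]{sasonverdu}. What we add is the observation that this sum
is a tail sum for sparse randomized response.

The closest work is by the authors of \cite{zss}. Their companion paper
\cite{zssdesign} contains the same theorem with the same three-stage proof.
Both papers also obtain the interval of feasible probabilities from the defect
formulas, so the content of Proposition~\ref{prop:privacy} below is theirs and
only its derivation is new. A pairwise formula for general supports appears in
\cite[Proposition~4]{zsskernel}; that paper notes monotonicity in the
separation by inspecting the resulting pieces and their junctions. We know of
no other proof of the theorem. The radius $t_0$ of
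Corollary~\ref{cor:radius} comes from \cite[Corollary~5]{zssdesign}, where it
is shown to be the best feasible radius that is at least the privacy range $H$.
Up to $\lfloor H/2\rfloor$ smaller radii remain as competitors there.

On the estimation side, the quadratic expression for the risk appears in
Pastore and Gastpar \cite{pastore} as the leading term of the mean-squared
error. Exact risk calculations for particular symmetric mechanisms are given in
\cite{kairouz,yebarg}.

\subsection{Contributions}

\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item We prove \cite[Theorem~1]{zss} from a single tail-sum identity. The whole
argument is in Appendices~\ref{app:privacy} and~\ref{app:joint}.
\item We eliminate all radii below $H$, which gives the unique global optimum
in closed form. This addition is not used in the proof of the theorem.
\item We reprove the other three theorems of \cite{zss} by writing the
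estimator as a sample mean. The underlying variance calculation is classical,
and the saving in this part is modest.
\end{enumerate}

\section{Privacy Model and Support Constraints}

Fix $\varepsilon>0$, $\delta\in(0,1)$, and an integer $H\ge1$. A channel $M$
from $\Z$ to $\Z$ is $(\varepsilon,\delta)$-LDP on range $H$ if
\begin{equation}\label{eq:ldp}
M(A\mid x)\le e^\varepsilon M(A\mid x')+\delta
\end{equation}
for all $A\subseteq\Z$ and all $x,x'$ with $1\le|x-x'|\le H$. The worst event
is $\{y:M(y\mid x)>e^\varepsilon M(y\mid x')\}$, so \eqref{eq:ldp} says that
the defect $\sum_y\pos{M(y\mid x)-e^\varepsilon M(y\mid x')}$ is at most
$\delta$. Since $\pos{u-v}=u-\min\{u,v\}$, an equivalent condition is
\begin{equation}\label{eq:overlap}
\sum_{y\in\Z}\min\{M(y\mid x),\,e^\varepsilon M(y\mid x')\}\ge1-\delta
\qquad\text{whenever }1\le|x-x'|\le H.
\end{equation}
The support constraint of radius $t$, where $t\ge1$ is an integer, requires
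$M(y\mid x)=0$ for $|y-x|>t$.

\section{Sparse Randomized Response}

Sparse randomized response of radius $t$ is the channel $M(y\mid x)=f(y-x)$,
where
\begin{equation}\label{eq:rr}
f(y)=
\begin{cases}
p, & y=0,\\
q, & 1\le|y|\le t,\\
0, & |y|>t,
\end{cases}
\qquad p\ge q\ge0,\qquad p+2tq=1.
\end{equation}
The admissible values of $q$ are those with $0\le(2t+1)q\le1$. The reporting
distortion is
\begin{equation}\label{eq:distortion}
\sum_y|y|f(y)=q\,t(t+1).
\end{equation}

The parameter $\varepsilon$ helps only at the truthful output, and only if that
output is also possible for an input at distance $H$. We record this by setting
\begin{equation}\label{eq:g}
g_t=
\begin{cases}
e^\varepsilon, & t\ge H,\\
1, & t<H.
\end{cases}
\end{equation}
With this notation, privacy on the whole range amounts to one lower bound and
one upper bound on $q$.

\begin{proposition}\label{prop:privacy}
The channel \eqref{eq:rr} is $(\varepsilon,\delta)$-LDP on range $H$ if and
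only if $H\le2t$ and
\begin{equation}\label{eq:interval}
\frac{1-\delta}{2t+g_t-H}\le q\le\frac{\delta}{H}.
\end{equation}
\end{proposition}

\noindent\emph{Proof.} See Appendix~\ref{app:privacy}.

\section{Joint Privacy--Distortion Optimization}

Call a radius \emph{feasible} if some channel \eqref{eq:rr} of that radius is
$(\varepsilon,\delta)$-LDP on range $H$. Distortion grows with $q$, so the
natural choice is the left endpoint of \eqref{eq:interval}. That endpoint turns
out to be admissible whenever the interval is nonempty, which gives the main
theorem.

\begin{theorem}[{\cite[Theorem~1]{zss}}]\label{thm:joint}
Let $\varepsilon>0$, $\delta\in(0,1)$, and let $H\ge1$ be an integer. Among the
channels \eqref{eq:rr} of radius $t$ that are $(\varepsilon,\delta)$-LDP on
range $H$, distortion is uniquely minimized at
\begin{equation}\label{eq:qstar}
q_t^*=
\begin{cases}
\dfrac{1-\delta}{2t+e^\varepsilon-H},
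 & H\le t\text{ and }\delta\ge\dfrac{H}{2t+e^\varepsilon},\\[1em]
\dfrac{1-\delta}{2t+1-H},
 & t<H\le2t\text{ and }\delta\ge\dfrac{H}{2t+1},
\end{cases}
\end{equation}
with $p_t^*=1-2tq_t^*$. In all other cases the radius is infeasible. Feasible
radii exist, and
\begin{equation}\label{eq:Dt}
D_t=q_t^*\,t(t+1)
\end{equation}
attains its minimum over them. The globally optimal designs are the triples
$(t,p_t^*,q_t^*)$ for which $t$ attains this minimum.
\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{app:joint}.

The theorem leaves a minimization over $t$. By \cite[Corollary~5]{zssdesign},
only one radius $t\ge H$ needs to be examined, together with the feasible radii
below $H$. The next result shows that the latter are never optimal.

\begin{corollary}\label{cor:radius}
Under the hypotheses of Theorem~\ref{thm:joint}, the unique optimal radius is
\begin{equation}\label{eq:t0}
t_0=\max\left\{H,\ \left\lceil\frac{H/\delta-e^\varepsilon}{2}\right\rceil\right\}.
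\end{equation}
\end{corollary}

\noindent\emph{Proof.} See Appendix~\ref{app:radius}.

\section{Distribution Estimation}

The remaining theorems of \cite{zss} concern a finite alphabet and are
independent of Theorem~\ref{thm:joint}. Let $P$ be an invertible $K\times K$
stochastic matrix, and write distributions as row vectors in the simplex
$\Delta_K$. Independent inputs with law $\pi$ produce independent reports
$Y_1,\ldots,Y_n$ with law $m=\pi P$ and empirical distribution $\hat m$. The
inverse estimator is $\hat\pi=\hat mP^{-1}$, and its risk is
$R(\pi;P)=\E\|\hat\pi-\pi\|_2^2$.

Let $r_y$ be row $y$ of $P^{-1}$, and define the row vector $a$ by
\begin{equation}\label{eq:a}
a_x=\sum_yP_{xy}\|r_y\|_2^2.
\end{equation}
Since $\|r_y\|_2^2=(P^{-1}P^{-T})_{yy}$, this is the transpose of the vector
$a(P)$ in \cite{zss}. The estimator is the average of the vectors $r_{Y_i}$, so
its risk is determined by the second moment of a single one.

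\begin{theorem}[{\cite[Theorems~2 and~3]{zss}}]\label{thm:risk}
The estimator $\hat\pi$ is unbiased, and
\begin{align}
nR(\pi;P)&=\tr\!\left(P^{-T}(\diag(m)-m^Tm)P^{-1}\right)\notag\\
&=\langle\pi,a\rangle-\|\pi\|_2^2
=\|a/2\|_2^2-\|\pi-a/2\|_2^2.\label{eq:risk}
\end{align}
On a nonempty closed convex set $\Pi\subseteq\Delta_K$, the risk is uniquely
maximized at the Euclidean projection of $a/2$ onto $\Pi$, with value
$\bigl(\|a/2\|_2^2-\operatorname{dist}^2(a/2,\Pi)\bigr)/n$. For
$\Pi=\Delta_K$ the maximizer is $\pi_i^*=\pos{a_i/2-\tau}$, where $\tau$ is the
unique real number for which these coordinates sum to one.
\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{app:risk}.

For a circulant channel, the vectors $r_y$ all have the same length. The linear
term in \eqref{eq:risk} is then constant on the simplex, which identifies the
worst input law.

\begin{theorem}[{\cite[Theorem~4]{zss}}]\label{thm:cyclic}
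Suppose that $P$ is also circulant, with Fourier eigenvalues
$\lambda_0=1,\lambda_1,\ldots,\lambda_{K-1}$, and put
$c(P)=K^{-1}\sum_{\ell=0}^{K-1}|\lambda_\ell|^{-2}$. Then
\begin{equation}\label{eq:cyclic}
nR(\pi;P)=c(P)-\|\pi\|_2^2.
\end{equation}
On $\Delta_K$ the risk is uniquely maximized at the uniform law, with value
$(nK)^{-1}\sum_{\ell=1}^{K-1}|\lambda_\ell|^{-2}$. The difference between the
risks of two such channels does not depend on $\pi$.
\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{app:cyclic}.

\section{Numerical Examples}

Table~\ref{tab:examples} evaluates \eqref{eq:qstar}--\eqref{eq:t0}; no proof
depends on it. The first two rows agree with designs reported in \cite{zss},
and the third with one reported in \cite{zssdesign}. In the last row the radius
$t=2<H$ is also feasible, but has the larger distortion $0.9$.

\begin{table}[ht]
\centering
\caption{Optimal designs for $\varepsilon=1$.}
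\label{tab:examples}
\begin{tabular}{rrrrr}
\toprule
$H$ & $\delta$ & $t_0$ & $q_{t_0}^*$ & $D_{t_0}$\\
\midrule
3 & 0.45 & 3 & 0.09618 & 1.154\\
7 & 0.45 & 7 & 0.05659 & 3.169\\
3 & 0.05 & 29 & 0.01646 & 14.320\\
3 & 0.70 & 3 & 0.05246 & 0.630\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion: Other mechanisms and costs}

As in \cite{zss}, optimality here is within the family \eqref{eq:rr}.
Condition \eqref{eq:overlap} applies to every channel, but our tail-sum identity
uses the fact that all off-truth outputs in the window have equal probability.
For a general truncated kernel the summands can depend on the separation.

Proposition~\ref{prop:privacy} does not involve the cost, so \eqref{eq:qstar}
remains optimal for any objective that increases with $q$; compare
\cite[Corollary~6]{zssdesign}. Corollary~\ref{cor:radius} does depend on the
cost. Under squared error with $(\varepsilon,H,\delta)=(1,2,0.7)$, radius $1$
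has cost $0.6$, whereas $t_0=2$ has cost $3/(2+e)>0.63$.

\section{Conclusion}

For sparse randomized response, one minus the privacy defect is a tail sum. The
worst pair of inputs, the feasible radii, and the optimal probabilities all
follow from this fact. One further identity determines the optimal radius, so
the joint design requires no search.

\appendices

\section{Proofs of the Main Results}

\subsection{Proof of Proposition~\ref{prop:privacy}}\label{app:privacy}

The channel is translation invariant and $f$ is even, so it suffices to test
\eqref{eq:overlap} on the pairs $(0,h)$ with $1\le h\le H$. For every $h\ge1$,
\begin{equation}\label{eq:tail}
\sum_{y\in\Z}\min\{f(y),\,e^\varepsilon f(y-h)\}
=\sum_{h-t\le y\le t}\min\{f(y),\,e^\varepsilon q\}.
\end{equation}
Indeed, outside the range on the right, $f(y)$ or $f(y-h)$ is zero. Inside it,
$f(y-h)=q$ unless $y=h$, and at $y=h$ both minima equal $q$.

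The summands on the right are nonnegative and do not depend on $h$, so only
$h=H$ needs to be tested. If $H>2t$, the sum is empty and privacy fails.
Otherwise it has $2t-H+1$ terms. Each term with $y\ne0$ equals $q$, and $y=0$
occurs exactly when $t\ge H$. Using $p\ge q$ and $p+2tq=1$, the sum is therefore
\[
(2t-H)q+\min\{p,\,g_tq\}=\min\{1-Hq,\ (2t+g_t-H)q\}.
\]
This is at least $1-\delta$ exactly when \eqref{eq:interval} holds.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:joint}}\label{app:joint}

By Proposition~\ref{prop:privacy}, feasibility requires that $H\le2t$ and that
the interval \eqref{eq:interval} be nonempty. On clearing denominators, the
latter condition reads $H\le\delta(2t+g_t)$. When both conditions hold, the
left endpoint $q_t^*$ is admissible, because it is positive and
\[
(2t+1)q_t^*\le(2t+g_t)q_t^*=1-\delta+Hq_t^*\le1.
\]
It is then the smallest value of $q$ giving a private channel, and hence the
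unique minimizer of \eqref{eq:distortion}. Substituting \eqref{eq:g} gives
\eqref{eq:qstar}. Finally, as in \cite{zss}, all large $t$ are feasible and
$D_t\sim(1-\delta)t/2\to\infty$, so the minimum over $t$ is attained.
\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:radius}}\label{app:radius}

By Theorem~\ref{thm:joint}, the feasible radii $t\ge H$ are exactly the
integers $t\ge t_0$. For every feasible $t$,
\[
\frac{H(1-\delta)}{D_t}=\frac{H(2t+g_t-H)}{t(t+1)}
=1-\Bigl(1-\frac Ht\Bigr)\Bigl(1-\frac H{t+1}\Bigr)+\frac{H(g_t-1)}{t(t+1)}.
\]
On $t\ge H$, the two factors of the product are nonnegative and increasing, and
the last term is strictly decreasing. Thus $t_0$ is the unique best radius in
this range. If a radius $t<H$ is feasible, then
$H\le\delta(2t+1)\le\delta(2H+e^\varepsilon)$, so $H$ is feasible and $t_0=H$.
At such a $t$ both factors are nonpositive and $g_t=1$, so the right side is at
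most $1$. At radius $H$ it equals $1+(e^\varepsilon-1)/(H+1)>1$. Hence
$D_{t_0}<D_t$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:risk}}\label{app:risk}

The estimator $\hat\pi=n^{-1}\sum_ir_{Y_i}$ is an average of i.i.d.\ vectors
with mean $mP^{-1}=\pi$. It is therefore unbiased, and
\[
nR(\pi;P)=\E\|r_{Y_1}\|_2^2-\|\pi\|_2^2=\langle\pi,a\rangle-\|\pi\|_2^2.
\]
The matrix in \eqref{eq:risk} is $\sum_ym_yr_y^Tr_y-\pi^T\pi$, whose trace is
the same number. Completing the square gives the last form in \eqref{eq:risk}.
The claims for $\Pi$ follow because a nonempty closed convex set has a unique
point nearest to $a/2$.

The continuous function $\tau\mapsto\sum_i\pos{a_i/2-\tau}$ decreases strictly
from $+\infty$ until it reaches $0$, so it equals $1$ at exactly one $\tau$.
For this $\tau$ and any $\pi\in\Delta_K$,
\[
nR(\pi;P)=2\tau+\sum_i\bigl((a_i-2\tau)\pi_i-\pi_i^2\bigr).
\]
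Each summand is uniquely maximized over $\pi_i\ge0$ at $\pos{a_i/2-\tau}$, and
these values form a point of $\Delta_K$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:cyclic}}\label{app:cyclic}

The matrix $P^{-1}$ is circulant, so its rows have equal norms. It is
diagonalized by the unitary Fourier matrix, so
$\sum_y\|r_y\|_2^2=\sum_\ell|\lambda_\ell|^{-2}$. Hence $\|r_y\|_2^2=c(P)$ for
all $y$, and $a_x=c(P)$ for all $x$. Now \eqref{eq:risk} gives
\eqref{eq:cyclic}. If $u$ is the uniform law, then
$\|\pi\|_2^2=1/K+\|\pi-u\|_2^2$; together with $\lambda_0=1$, this gives the
unique maximizer and the maximum. The term $\|\pi\|_2^2$ cancels when two risks
are subtracted. \hfill$\square$

\end{document}
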